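# An Exponential Concentration Inequality for the Eigenvectors of a Random Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that concentration inequalities for a uniform point on the sphere pass to the eigenvectors of a random symmetric matrix, down to exponentially small probabilities. Consider a real symmetric $N\times N$ matrix with i.i.d. non-constant sub-Gaussian entries above the diagonal and i.i.d. sub-Gaussian entries on it. If the off-diagonal mean is nonzero, discard the one outlying eigenvalue. For fixed $\epsilon,D>0$ and large $N$, the probability that some unit eigenvector lies in a set $B$ is at most $N^C\sigma(B^+)^{1-\epsilon}+e^{-cN}$, where $\sigma$ is the uniform measure and $B^+$ is the $N^{-D}$-neighborhood of $B$. Consequently, all these eigenvectors simultaneously obey Dvoretzky–Kiefer–Wolfowitz and Lévy inequalities with tail $Ne^{-cNr^2}$. No density is assumed, so random sign matrices and dense Erdős–Rényi graphs are covered.

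## 1 Introduction

Let $u$ be a unit eigenvector of a large random symmetric matrix. For the Gaussian orthogonal ensemble (GOE), $u$ is uniform on $S^{N-1}$ up to sign, and its rare events are well understood. Lipschitz functions of $u$ satisfy Lévy's inequality. The empirical distribution of the components of $\sqrt N u$ obeys the large deviation principle of Ben Arous, Dembo and Guionnet [4]. Samani [19] recently gave an explicit inequality of Dvoretzky–Kiefer–Wolfowitz type for the same empirical distribution.

For other entries there is no rotation invariance. Asymptotic normality of components was proved under moment matching by Knowles and Yin [13] and Tao and Vu [21], and without it by Bourgade and Yau [7]. Later work gave optimal delocalization [5], bounds for quadratic forms [10], quantitative normality [6], and Gumbel laws [3, 23]. Exponentially small probabilities are known for particular properties, notably no-gaps delocalization [18] and the absence of arithmetic structure [9, 15]. O'Rourke, Vu and Wang [16, Section 5] asked whether the spherical tail bound $Ce^{-cNr^2}$ survives for non-Gaussian entries, for the largest and smallest norm carried by a given number of coordinates.

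Theorem 2.1 bounds the probability of an arbitrary event for the eigenvectors by nearly the first power of its probability on the sphere. It answers the question of [16] for $r\ge C\sqrt{\log N/N}$, for every Lipschitz function and all eigenvectors at once. We prove upper bounds only, and our constants are not explicit.

The results are stated in Section 2, and Section 3 explains the method. Section 4 contains the lemmas, and Section 5 assembles them. The Appendix carries out a determinant computation.

## 2 Main Results

Let $\Xi=(\xi_{ij})$ be a symmetric $N\times N$ matrix whose entries with $i\le j$ are independent. Those above the diagonal are copies of a sub-Gaussian variable $\xi$ with mean $0$ and variance $1$. Those on the diagonal are copies of a centered sub-Gaussian variable, possibly zero. Fix $\mu\in\mathbb R$ and put

$$W=\Xi/\sqrt N,\qquad \mathbf e=N^{-1/2}(1,\dots,1),\qquad H=W+\mu\sqrt N\,\mathbf e\mathbf e^T .$$

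Every matrix described in the abstract takes this form after scaling and adding a multiple of the identity. An example is the adjacency matrix of $G(N,p)$ with $p\in(0,1)$ fixed.

Let $\mathcal E(H)$ be the set of unit eigenvectors of $H$, omitting those of the largest eigenvalue if $\mu>0$ and those of the smallest if $\mu<0$. Let $\sigma$ be the uniform probability measure on $S^{N-1}$. All constants may depend on $\mu$ and the two entry laws, which do not vary with $N$.

**Theorem 2.1 (Comparison with the Sphere).** *For every $\epsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $D>0$ and $N\ge N_0(\epsilon,D)$. For a Borel set $B\subset S^{N-1}$, let $B^+$ be the set of unit vectors within distance $N^{-D}$ of $B$. Then*

$$\Pr\big(\mathcal E(H)\cap B\neq\emptyset\big)\le N^C\sigma(B^+)^{1-\epsilon}+e^{-cN}.\tag{2.1}$$

Write $L_u=\frac1N\sum_i\delta_{\sqrt Nu_i}$, and let $\widehat F_u$ be the CDF of $L_u$. Let $\Phi$ be the standard Gaussian CDF, and let $d_{\rm KS}(F,G)=\sup_x|F(x)-G(x)|$.

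**Corollary 2.2 (Empirical CDF Concentration).** *There is $c>0$ such that for all $N\ge2$ and $r>0$,*

$$\Pr\big(\exists u\in\mathcal E(H):\ d_{\rm KS}(\widehat F_u,\Phi)>r\big)\le Ne^{-cNr^2}.$$

**Corollary 2.3 (Lévy Concentration).** *For every $\epsilon\in(0,1)$ there are $C,c>0$ such that for all $N\ge2$, $r>0$ and $1$-Lipschitz $f:S^{N-1}\to\mathbb R$,*

$$\Pr\Big(\exists u\in\mathcal E(H):\ \Big|f(u)-\int f\,d\sigma\Big|>r\Big)\le N^Ce^{-(1-\epsilon)Nr^2/2}+Ce^{-cN}.$$

*The same probability is at most $Ne^{-cNr^2}$.*

At speed $N$, the spherical rate function gives an upper bound with no loss. Let $\mathcal W_2$ be the quadratic Wasserstein distance, and let $\mathrm{KL}(\nu)$ be the relative entropy of $\nu$ with respect to the standard Gaussian law.

**Corollary 2.4 (Large Deviation Upper Bound).** *If $\nu$ is a probability measure on $\mathbb R$ with second moment $1$, then*

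$$\lim_{r\downarrow0}\limsup_{N\to\infty}\frac1N\log\Pr\big(\exists u\in\mathcal E(H):\ \mathcal W_2(L_u,\nu)\le r\big)\le-\mathrm{KL}(\nu).$$

All four statements are proved in Section 5.

**Remark 2.5.** The neighborhood in (2.1) is needed because the entries may take finitely many values. The additive term is needed because a random sign matrix has the null vector $(1,-1,0,\dots,0)/\sqrt2$ with probability $2^{-N}$. The GOE shows that the exponent of $\sigma(B^+)$ cannot exceed $1$. It also shows that Corollary 2.3 needs a polynomial prefactor, since the largest first component of an eigenvector has order $\sqrt{\log N/N}$. We do not show that this prefactor can be dropped for a single eigenvector.

## 3 Proof Sketch

We count eigenvectors by volume. Around an eigenvector with eigenvalue close to $E$ lies a small ellipsoid of vectors $v$ with $(H-E)v\approx0$. Its volume is proportional to $1/|\det(H-E-i/N)|$. So an eigenvector in $B$ forces either a large determinant or a large volume of approximate eigenvectors in $B^+$.

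The determinant is controlled by its moments (Lemma 4.6). The expected volume is an integral over $B^+$ of the probability that $Hv\approx Ev$. For most $v$, this probability is at most its GOE value times a factor with bounded $L^p(\sigma)$ norm (Lemmas 4.4 and 4.5). The exponential factors in the two estimates cancel exactly.

The comparison with the GOE can fail if $v$ is localized or has arithmetic structure. The next definition excludes these vectors. We write $|\cdot|$ for the Euclidean norm and $u_S$ for the restriction of $u$ to $S$, and we set $d(y)=\operatorname{dist}(y,2\pi\mathbb Z)$ and $\kappa=1/\log N$.

**Definition 3.1.** Let $\delta,\beta\in(0,1/2]$. A unit vector $u$ is *$(\delta,\beta)$-spread* if $\|u\|_\infty\le\delta\sqrt\beta$ and $|u_S|\le\delta$ whenever $|S|\le\beta N$. Put

$$\Delta_u(t)=\min_{|S^c|\le\beta N/4}\Big(\sum_{j\in S}d(tu_j)^2\Big)^{1/2}.$$

A unit vector $u$ is *$T$-nonresonant* if $\Delta_u(t)\ge\frac14\min(|t|,\kappa\sqrt N)$ for all $|t|\le T$.

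The method has several antecedents. The volume count is a smoothed form of the Kac–Rice formula, used for Gaussian landscapes in [1]. Backhausz and Szegedy [2] counted almost eigenvectors of random regular graphs. Nonresonance is a version of the least common denominator of [17]. Lemma 4.3 follows the scheme of [9, 15, 17], with averaging over vectors as in [22]. Rank-one tilts and the separation of large coordinates appear in [11, 12], and the Grassmann method of the Appendix in [8, 20].

We use two standard facts about sub-Gaussian variables [24]. First, for every $M$ there is $K$ with $\Pr(\|W\|>K)\le e^{-MN}$. Second, the Hanson–Wright inequality gives

$$\Pr\big(|X^TAX-\operatorname{Tr}A|>tN\|A\|\big)\le2e^{-ct^2N}\qquad(0<t\le1)$$

if $X$ has at most $N$ independent, centered, uniformly sub-Gaussian coordinates of variance $1$.

The corollaries use three results on the sphere.

**Theorem (Samani [19]).** *For $a>0$ and $t\in[0,1)$,*
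$$\sigma\{d_{\rm KS}(\widehat F_u,\Phi)>a+t/2\}\le2e^{-2Na^2}+e^{-9Nt^2/64}+e^{-Nt^2}.$$

**Theorem (Lévy; see [14]).** *If $f$ is $1$-Lipschitz, then $\sigma\{|f-\int f\,d\sigma|>r\}\le2e^{-(N-2)r^2/2}$.*

**Theorem (Ben Arous–Dembo–Guionnet [4, Theorem 6.6]).** *Under $\sigma$, $L_u$ satisfies a large deviation principle at speed $N$ in the weak topology. The rate function is $\mathrm{KL}(\nu)+\frac12(1-\int x^2d\nu)$ if $\int x^2d\nu\le1$, and is infinite otherwise.*

## 4 Lemmas

Throughout this section $N$ is sufficiently large in terms of the fixed parameters, and $K\ge1$. Put $\alpha(v)=-\mu\sqrt N\langle\mathbf e,v\rangle$, so that

$$(H-E)v=Wv-Ev-\alpha(v)\mathbf e.\tag{4.1}$$

If $u\in\mathcal E(H)$ has eigenvalue $\lambda$, then $|\lambda|\le\|W\|$ by interlacing, and hence $|\alpha(u)|\le2\|W\|$.

**Lemma 4.1 (Eigenvectors Are Spread).** *For every $\delta\in(0,1/2]$ there are $\beta,c>0$ such that, with probability at least $1-e^{-cN}$, every $u\in\mathcal E(H)$ is $(\delta,\beta)$-spread.*

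*Proof.* It suffices to prove the bound on $|u_S|$. The bound on $\|u\|_\infty$ then follows by applying it to singletons, with $\delta\sqrt\beta$ in place of $\delta$.

We may work on the event $\|W\|\le K$. Fix a small $\eta>0$, and let $z=E+i\eta$ with $E$ in a finite $\eta$-net of $[-K,K]$. For $|S|=\lfloor\beta N\rfloor$, put $G=(W-z)^{-1}$, $G'=(W_{S^cS^c}-z)^{-1}$ and $V=W_{S^cS}$. The Schur complement formula gives

$$G_{SS}=(W_{SS}-z-V^TG'V)^{-1},\qquad (G\mathbf e)_S=G_{SS}(\mathbf e_S-V^TG'\mathbf e_{S^c}).$$

Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law at $z$, so that $|z+m_{\rm sc}|\ge1$. Changing or deleting a row and its column changes $\operatorname{Tr}G$ by at most $C/\eta$. By the semicircle law and Azuma's inequality, $|N^{-1}\operatorname{Tr}G-m_{\rm sc}|\le\eta$ except with probability $e^{-c_\eta N}$. For small $\beta$ it follows that $|N^{-1}\operatorname{Tr}G'-m_{\rm sc}|\le2\eta$ for all $S$.

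Fix $S$ and a real unit vector $a\in\mathbb R^S$, and note that $V$ is independent of $G'$. By Hanson–Wright and the sub-Gaussian tail bound, each of

$$a^TV^TG'Va-N^{-1}\operatorname{Tr}G',\qquad a^TW_{SS}a,\qquad a^TV^TG'\mathbf e_{S^c}$$

has modulus at most $\eta$, except with probability $e^{-c_\eta N}$. The constant $c_\eta$ does not depend on $\beta$. For small $\beta$ we can therefore take a union bound over all $S$ and a $1/4$-net of vectors $a$. This gives $\|G_{SS}^{-1}+z+m_{\rm sc}\|\le C\eta$, so $\|G_{SS}\|\le2$ and $|(G\mathbf e)_S|\le C\eta$.

Since $GG^*=\operatorname{Im}G/\eta$, the rows of $G$ indexed by $S$ form a matrix of norm at most $\sqrt{2/\eta}$. Given $u\in\mathcal E(H)$, choose $z$ with $|\lambda-z|\le2\eta$. By (4.1), $u=G((\lambda-z)u+\alpha(u)\mathbf e)$. Hence $|u_S|\le3\sqrt\eta+CK\eta$, which is at most $\delta$ for small $\eta$. ∎

We next study the characteristic function of $\Xi v$. Write $\varphi_t(s)=\mathbb Ee^{(t+is)\xi}/\mathbb Ee^{t\xi}$. Let $\xi'$ be an independent copy of $\xi$. Let $\zeta$ be $\xi-\xi'$ conditioned on $|\xi|,|\xi'|\le M_0$ and $|\xi-\xi'|\ge1/M_0$, where $M_0$ is chosen so that this event has positive probability. The quantity $1-|\varphi_t(s)|^2$ is a tilted mean of $1-\cos s(\xi-\xi')$, so

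$$|\varphi_t(s)|\le\exp\big(-c\,\mathbb E\,d(\zeta s)^2\big)\qquad(|t|\le1,\ s\in\mathbb R).\tag{4.2}$$

**Lemma 4.2 (Fourier Decay).** *Fix $\beta$ and $A$. Let $v$ be $T$-nonresonant with $2\le T\le N^A$, let $|J^c|\le\beta N/16$, and let $|t_{ij}|\le1$ for $i,j\in J$. Put $q(\theta)=\sum_{i\in J}\min(\theta_i^2,\kappa^2N)$. If $\|\theta\|_\infty\le TN^{-0.26}$, then*

$$\prod_{i<j,\ i,j\in J}|\varphi_{t_{ij}}(\theta_iv_j+\theta_jv_i)|\le\exp\big(CN-c\min(N^{3/2},q(\theta))\big).$$

*Proof.* Let $Q=\sum_{i,j\in J}d(\theta_iv_j+\theta_jv_i)^2$. We show that if $\|\theta\|_\infty\le TN^{-1/4}$ and $Q\le N^{3/2}$, then $q(\theta)\le CQ$. Applied to $\zeta\theta$, this proves the lemma by (4.2), because the diagonal terms of $Q$ total at most $\pi^2N$.

The function $\mathcal N(t,s)=(\sum_{j\in J}d(tv_j+s\theta_j)^2)^{1/2}$ is even and subadditive on $\mathbb R^2$. Put $\ell=4/\sqrt{\beta N}$ and

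$$S=\{i\in J:\ \mathcal N(\theta_i,v_i)\le N^{1/3},\ |v_i|\le\ell\}.$$

Markov's inequality gives $|S^c|\le\beta N/4$. Call a sum of at most $k=\lceil\log^4N\rceil$ vectors $\pm(\theta_i,v_i)$ with $i\in S$ a *word*.

*Step 1: every $s\in[0,\ell]$ is within $N^{0.01}/T$ of the second coordinate of a word.* Let $\Sigma$ be a sum of $k$ independent steps. Each step is $0$ with probability $1/2$, and otherwise is $\pm v_i$ with uniform sign and uniform $i\in S$. The characteristic function of $\Sigma$ is $\psi^k$, where $\psi(t)=|S|^{-1}\sum_{i\in S}\cos^2(tv_i/2)\ge0$. For $|t|\le1$ we have $\psi^k\ge1/2$. For $1/\ell\le|t|\le T$, nonresonance gives $\psi^k\le e^{-c\log^2N}$.

Take an even Schwartz function $\chi$ with $1_{[-1/2,1/2]}\le\hat\chi\le1_{[-1,1]}$. Since $\cos ts\ge1/2$ for $|t|\le1/\ell$,

$$\mathbb E\chi(T(\Sigma-s))=\frac1{2\pi T}\int\hat\chi(t/T)\psi(t)^k\cos(ts)\,dt\ge\frac cT\ge cN^{-A}.$$

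The rapid decay of $\chi$ forces $T|\Sigma-s|\le N^{0.01}$ with positive probability.

*Step 2: $\theta$ is nearly proportional to $v$ on $S$.* Suppose $(t,s)$ is a signed sum of at most four words and $|s|\le4N^{0.01}/T$. Then $|t|\le T$ and

$$\mathcal N(t,0)\le4kN^{1/3}+|s||\theta|\le5kN^{1/3}.$$

Nonresonance gives $|t|\le\Gamma:=20kN^{1/3}$.

For each $s\in[0,\ell]$ choose a word as in Step 1, and call its first coordinate $f(s)$. Put $a=f(\ell)/\ell$ and $g(s)=f(s)-as$, so that $g$ is bounded and $g(\ell)=0$. By the previous paragraph, $|2g(s)-g(2s)|\le\Gamma$ for $s\le\ell/2$, and $|2g(s)-g(2s-\ell)|\le\Gamma$ for $s\ge\ell/2$. Taking suprema gives $\sup|g|\le\Gamma$; this is Hyers' doubling argument. Comparing $\pm(\theta_i,v_i)$ with the word chosen for $|v_i|$ now gives $|\theta_i-av_i|\le2\Gamma$ for $i\in S$.

*Step 3: conclusion.* For $i\in S$, Step 2 yields

$$\Big(\sum_{j\in S}d(2av_iv_j)^2\Big)^{1/2}\le N^{1/3}+2\Gamma(1+\ell\sqrt N)\le C\Gamma.$$

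Since $|2av_i|\le2|f(\ell)|\le T$, nonresonance gives $|av_i|\le C\Gamma$, and hence $|\theta_i|\le C\Gamma$. Therefore $|\theta_iv_j+\theta_jv_i|<\pi$ on $S\times S$. Nonresonance at $t=1$ gives $|v_S|\ge1/4$, so

$$Q\ge\sum_{i,j\in S}(\theta_iv_j+\theta_jv_i)^2\ge2|\theta_S|^2|v_S|^2\ge|\theta_S|^2/8.$$

Finally, for every $i\in J$,

$$\tfrac1{16}\min(\theta_i^2,\kappa^2N)\le\sum_{j\in S}d(\theta_iv_j)^2\le2\mathcal N(\theta_i,v_i)^2+2v_i^2|\theta_S|^2.$$

Summing over $i$ gives $q(\theta)\le288\,Q$. ∎

The next lemma rules out resonances for approximate eigenvectors by examining the first frequency at which one occurs.

**Lemma 4.3 (Absence of Resonances).** *Fix $\beta,K,A,M$, and let $N\le T\le N^A$. With probability at least $1-e^{-MN}$ the following holds. If $\|W\|\le K$, then every $(1/2,\beta)$-spread vector $u$ satisfying*

$$|Wu-\lambda u-\alpha\mathbf e|\le N^{1/3}/T\quad\text{for some }|\lambda|,|\alpha|\le3K$$

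*is $T$-nonresonant.*

*Proof.* Suppose such a vector $u$ is not $T$-nonresonant. For $|t|\le\sqrt{\beta N}$, at most $\beta N/4$ indices have $|tu_j|>2$. Since $u$ is spread, $\Delta_u(t)\ge|t|/2$ in this range. There is therefore a least $t_*\in[\sqrt{\beta N},T]$ with $\Delta_u(t_*)\le\kappa\sqrt N$. Choose $t_0\in\sqrt{\beta N}+\{0,1,\dots\}$ with $t_0\le t_*<t_0+1$, and put $\rho=N^{1/3}/t_0$. Round $\lambda$ and $\alpha$ to multiples of $\rho$. There are polynomially many choices of $(t_0,\lambda,\alpha)$, so we may fix one.

Let $\mathcal V$ be the set of $t_0$-nonresonant unit vectors $v$ with $\Delta_v(t_0)\le2\kappa\sqrt N$. The quantity $\Delta_u(t)$ is a $1$-Lipschitz function of $tu$. Hence every unit vector $v$ with $|v-u|\le\rho$ belongs to $\mathcal V$, and it satisfies $|Wv-\lambda v-\alpha\mathbf e|\le C\rho$. These vectors form a cap of measure at least $(\rho/3)^N$. By Fubini's theorem and Markov's inequality, the probability in question is at most

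$$(3/\rho)^N\,\sigma(\mathcal V)\sup_{v\in\mathcal V,\ y\in\mathbb R^N}\Pr\big(|\Xi v-y|\le C\rho\sqrt N\big).\tag{4.3}$$

A ball of radius $C\rho\sqrt N$ is covered by $C^N$ cubes of side $\rho$. Majorize each cube by a product of Fejér kernels. The supremum in (4.3) is then at most

$$\sup_{v\in\mathcal V}\,(C\rho)^N\int_{\|\theta\|_\infty\le1/\rho}\prod_{i<j}|\varphi_0(\theta_iv_j+\theta_jv_i)|\,d\theta\le(C'\rho)^N,$$

by Lemma 4.2 with $t_0$ in place of $T$.

To bound $\sigma(\mathcal V)$, let $g$ have independent $N(0,1/N)$ coordinates. With probability at least $c\,\sigma(\mathcal V)/t_0$, we have $g/|g|\in\mathcal V$ and $1-1/t_0\le|g|\le1$. On that event $\Delta_g(t_0)\le3\kappa\sqrt N$, so at least $N/2$ indices satisfy $d(t_0g_j)\le6\kappa$. The indices do so independently, each with probability at most $C\kappa$, because $t_0g_j$ has variance at least $\beta$. Thus $\sigma(\mathcal V)\le Ct_02^N(C\kappa)^{N/2}$. It follows that (4.3) is at most $(C\kappa)^{N/2}$, and $\kappa\to0$. ∎

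We now need an estimate much finer than a factor $C^N$. Put $b=1/100$. For a unit vector $v$, write $x=\sqrt Nv$ and

$$J=\{i:|x_i|\le N^b\},\qquad m=1+\frac1N\sum_{i\in J}x_i^6,\qquad\gamma=\sum_{i\in J}x_i^3,$$

$$R_\delta(v)=m^2+\frac{m|\gamma|}{\sqrt N}+\delta\sum_{i\notin J}x_i^2.$$

We will use the bounds $|J^c|\le N^{1-2b}$, $m\le1+N^{4b}$, $\sum_Jx_i^4\le Nm$ and $|\gamma|\le N\min(m,N^b)$.

**Lemma 4.4 (Local Bound).** *For every $K$ there is $C_0\ge2$ such that the following holds for fixed $\delta\le1/C_0$, $\beta$ and $A$. Let $N^{-A}\le\rho\le N^{-1}$, and let $v$ be $(\delta,\beta)$-spread and $(N^{0.3}/\rho)$-nonresonant. Let $h=\frac E2x+\tau\mathbf e$ with $|E|,|\tau|\le K$. Then for every $y\in\mathbb R^N$,*

$$\mathbb E\,e^{-|\Xi v-y|^2/2\rho^2}\le\rho^N\exp\Big(-\langle h,y\rangle+\tfrac12|h|^2+\tfrac12\langle h,v\rangle^2+C_0R_\delta(v)\Big).$$

*Proof.* Write $R=R_\delta(v)\ge1$. Outside Step 3, constants depend only on $K$ and the entry laws.

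*Step 1: tilting.* Let $Z=\mathbb Ee^{\langle h,\Xi v\rangle}$, and let $\tilde{\mathbb E}$ be expectation with density $e^{\langle h,\Xi v\rangle}/Z$. The entries remain independent. For $i<j$, the entry $\xi_{ij}$ is tilted by

$$t_{ij}=h_iv_j+h_jv_i=t^0_{ij}+t^1_{ij},\qquad t^0_{ij}=\frac{Ex_ix_j}{\sqrt N},\qquad t^1_{ij}=\frac{\tau(x_i+x_j)}N .$$

Note that $\sum(t^1_{ij})^2\le C$. Put $w=\Xi v-y+\rho^2h$. Completing the square and dropping the coordinates outside $J$ gives

$$\mathbb E\,e^{-|\Xi v-y|^2/2\rho^2}\le2e^{-\langle h,y\rangle}Z\;\tilde{\mathbb E}\prod_{i\in J}e^{-w_i^2/2\rho^2}.\tag{4.4}$$

Let $\Lambda(t)=\log\mathbb Ee^{t\xi}$ and $\mu_3=\mathbb E\xi^3$. For small complex $t$ we have $\Lambda(t)=t^2/2+\mu_3t^3/6+O(|t|^4)$. For all real $t$ we have $|\Lambda(t)-t^2/2|\le Ct^2\min(1,|t|)$. The quadratic terms satisfy $\sum_{i<j}t_{ij}^2\le|h|^2+\langle h,v\rangle^2$. The remaining contributions to $\log Z$ are bounded as follows.

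- For pairs in $J$, use $t^3=(t^0)^3+O((t^0)^4+(t^1)^2)$. Their total is at most $C(N^{-3/2}\gamma^2+m^2)\le CR$.
- The set $\{j:|x_j|>\beta^{-1/2}\}$ has at most $\beta N$ elements, so $\sum_jv_j^2\min(1,\|v\|_\infty|x_j|)\le2\delta$. Pairs meeting $J^c$ therefore contribute at most $C+C\delta\sum_{a\notin J}x_a^2\le CR$.
- The diagonal contributes at most $C\sum_ih_i^2v_i^2\le CR$.

Hence

$$\log Z\le\tfrac12|h|^2+\tfrac12\langle h,v\rangle^2+CR.\tag{4.5}$$

*Step 2: Fourier inversion.* There is a function $k(s)\ge e^{-s^2/2}$ with $\int k\le\sqrt{2\pi}(1+1/N)$ whose Fourier transform is supported in $[-\log N,\log N]$. To construct it, cut off the frequencies of the Gaussian smoothly. The remainder is bounded by $N^{-2}/(1+s^2)$, which is majorized by $CN^{-2}$ times a sum of two translated Fejér kernels. Since $|\hat k|\le\int k$, the last expectation in (4.4) is at most $e\rho^{|J|}I$, where

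$$I=(2\pi)^{-|J|/2}\int_{\theta\in\mathbb R^J,\ \|\theta\|_\infty\le\log N/\rho}P(\theta)\,d\theta,\qquad P(\theta)=\prod_{i<j}|\varphi_{t_{ij}}(s_{ij})|.$$

Here $s_{ij}=\theta_iv_j+\theta_jv_i$, and $\theta$ is extended by zero outside $J$. Since $|J^c|\le N^{-2b}\sum_{a\notin J}x_a^2$, we have $\rho^{|J|}\le\rho^Ne^R$. It remains to show that $I\le e^{CR}$.

*Step 3: large frequencies.* The domain of integration has volume $e^{O(N\log N)}$. By Lemma 4.2, the region $q(\theta)>N^{1+b}$ therefore contributes at most $1$ to $I$.

Suppose $q(\theta)\le N^{1+b}$. Let $L=\{i:|\theta_i|>N^{3b}\}$, and let $\theta'$ be $\theta$ with the coordinates in $L$ set to zero. Then $|L|\le N^{1-5b}$ and $|\theta'|^2\le N^{1+b}$. For $i\in L$, nonresonance gives

$$\Big(\sum_{j\in J\setminus L}d(\zeta s_{ij})^2\Big)^{1/2}\ge cN^{3b}-C|v_i||\theta'|\ge cN^{3b}-CN^{3b/2}.$$

By (4.2), the pairs $\{i,j\}$ with $j\in J\setminus L$ contribute a factor of at most $e^{-cN^{6b}}$ to $P(\theta)$. They contribute at least $e^{-Cv_i^2|\theta'|^2}\ge e^{-CN^{3b}}$ to $P(\theta')$. All other pairs meeting $L$ contribute $1$ to $P(\theta')$. Thus

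$$P(\theta)\le e^{-N^b|L|}P(\theta').$$

Integrating over $\theta_L$ and summing over $L$ costs a factor of at most $(1+2e^{-N^b}\log N/\rho)^N\le2$. So it suffices to prove, for every $J'\subset J$, that

$$(2\pi)^{-|J'|/2}\int_{\theta\in\mathbb R^{J'},\ \|\theta\|_\infty\le N^{3b}}P(\theta)\,d\theta\le e^{CR}.\tag{4.6}$$

*Step 4: small frequencies.* For pairs in $J$, both $t=t_{ij}$ and $s=s_{ij}$ are now small, and

$$\log|\varphi_t(s)|=-\tfrac12s^2-\tfrac12\mu_3t^0s^2+O\big((t^0)^4+(t^1)^2+s^4\big).$$

For $i\in J$ and $a\notin J$ we use instead the bound

$$\log|\varphi_t(s)|\le-\tfrac12s^2+Cs^2\min(1,|t|+|s|),$$

which holds for all real $t,s$. For these pairs $s_{ia}=\theta_iv_a$ and $|t_{ia}|+|s_{ia}|\le C\delta(1+|x_i|+|\theta_i|)$. Direct expansion gives

$$\sum_{i<j}s_{ij}^2=|\theta|^2+\langle\theta,v\rangle^2-2\sum_i\theta_i^2v_i^2,$$

$$\sum_{i<j,\ i,j\in J}t^0_{ij}s_{ij}^2=\frac E{N^{3/2}}\Big[\gamma\sum_ix_i\theta_i^2+\Big(\sum_ix_i^2\theta_i\Big)^2-2\sum_ix_i^4\theta_i^2\Big].$$

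The last term in each identity is $O(m+N^{-1}\sum_i\theta_i^4)$. Collecting terms,

$$\log P(\theta)\le-\tfrac12|\theta|^2+Cm^2+\frac C{N^{3/2}}\Big(\sum_ix_i^2\theta_i\Big)^2+C\sum_iY_i(\theta_i),$$

where

$$Y_i(s)=\frac mNs^4+\frac{|\gamma||x_i|}{N^{3/2}}s^2+|v_{J^c}|^2s^2\min\big(1,\delta(1+|x_i|+|s|)\big).$$

Regard the $\theta_i$ as independent standard Gaussians, and separate the last two terms by Cauchy–Schwarz. The squared sum contributes a bounded factor, since $N^{-3/2}\sum_Jx_i^4\to0$. For $|s|\le N^{3b}$ and small $\delta$ we have $2CY_i(s)\le s^2/4$, because $|v_{J^c}|\le\delta$. Using $e^Y\le1+Ye^Y$,

$$\mathbb E\big[e^{2CY_i(\theta_i)};\,|\theta_i|\le N^{3b}\big]\le1+C'\Big(\frac mN+\frac{|\gamma||x_i|}{N^{3/2}}+\delta|v_{J^c}|^2(1+|x_i|)\Big).$$

Since $\sum_i|x_i|\le N$, the product over $i$ is at most $e^{CR}$. This proves (4.6), and the lemma follows from (4.4) and (4.5). ∎

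**Lemma 4.5 (Integrability).** *If $p\ge1$ and $p\delta\le1/8$, then $\int e^{pR_\delta}d\sigma\le C_p$.*

*Proof.* Condition on the absolute values $|x_i|$. Averaging over their signs gives $\mathbb Ee^{pm|\gamma|/\sqrt N}\le2e^{p^2m^3/2}$.

Write $x=\sqrt Ng/|g|$ with $g$ a standard Gaussian vector. The event $\sqrt N\le|g|\le2\sqrt N$ is independent of $x$ and has probability at least $1/3$. On it, $|x_i|\le|g_i|\le2|x_i|$. With $\tilde m=1+N^{-1}\sum_ig_i^61_{\{|g_i|\le2N^b\}}$, the integral is therefore at most

$$6\,\mathbb E\exp\Big(2p^2\tilde m^3+\tfrac18\sum_ig_i^21_{\{|g_i|>N^b\}}\Big).$$

Separate the two terms by Cauchy–Schwarz. We always have $\tilde m^3\le CN^{18b}$, while Hoeffding's inequality gives $\Pr(\tilde m>17)\le e^{-cN^{1-12b}}$. So the first factor is bounded. The second is at most $(1+Ce^{-N^{2b}/8})^N$. ∎

**Lemma 4.6 (Determinant Moments).** *For every even $n$ and every $K$ there is $C$ such that, for $|E|\le K$,*

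$$\mathbb E|\det(W-E-i/N)|^n\le N^Ce^{nN(E^2/4-1/2)}.$$

*Proof.* See the Appendix. ∎

We can now carry out the volume count.

**Lemma 4.7 (Counting Eigenvectors).** *For every $\epsilon\in(0,1)$ and $K$ there are $\delta,C>0$ such that, for fixed $\beta,D,M$ and every Borel set $B\subset S^{N-1}$,*

$$\Pr\big(\|W\|\le K\text{ and }\mathcal E(H)\cap B\text{ contains a }(\delta,\beta)\text{-spread vector}\big)\le N^C\sigma(B^+)^{1-\epsilon}+e^{-MN}.$$

*Proof.* We may assume that $D\ge2$, that $\delta\le1/4$ and that $B$ is nonempty. Put $\rho=N^{-D-2}$ and $T=N^{0.3}/\rho$. Let $\mathcal V$ be the deterministic set of $v\in B^+$ that are $(2\delta,\beta)$-spread, are $T$-nonresonant, and satisfy $|\alpha(v)|\le3K$. Let $E$ range over a grid in $[-K,K]$ of mesh $\rho/N$, and put $z=E+i/N$. Define

$$X_E=|\det(W-z)|\,e^{N/2-NE^2/4},\qquad Y_E=\rho^{-N}e^{NE^2/4}\int_{\mathcal V}e^{-N|(H-E)v|^2/2\rho^2}\,d\sigma(v),$$

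and let $X=\max_EX_E$ and $Y=\rho\sum_EY_E$.

*An eigenvector makes $XY$ large.* Suppose that the event in the statement and the conclusion of Lemma 4.3 both hold. Let $u$ be the eigenvector, and choose $E$ within $\rho/N$ of its eigenvalue. Consider the Gaussian probability density on $\mathbb R^N$

$$w\mapsto\Big(\frac N{2\pi\rho^2}\Big)^{N/2}|\det(H-z)|\,e^{-N|(H-z)w|^2/2\rho^2}.$$

Under this density, $|(H-z)w|^2=|(H-E)w|^2+|w|^2/N^2$ has mean $\rho^2$. The ellipsoid $|(H-z)w|\le2\rho$ therefore has mass at least $3/4$.

For $w$ in this ellipsoid, write $u+w=rv$ with $r>0$ and $|v|=1$. Then $|r-1|\le2N\rho$, $|v-u|\le4N\rho$, and

$$|(H-E)v|^2\le|(H-z)w|^2+C\rho^2/N\le9\rho^2.$$

So $v$ lies in $B^+$ and is $(2\delta,\beta)$-spread. By (4.1), $|\alpha(v)|\le3K$. Since $3\rho\le N^{1/3}/T$, Lemma 4.3 shows that $v$ is $T$-nonresonant. Thus $v\in\mathcal V$.

Now integrate the density over the ellipsoid in the polar coordinates $(r,v)$. The radial integral is at most $CN\rho$, and the area of the sphere is at most $C\sqrt N(2\pi e/N)^{N/2}$. Since $H-W$ has rank one, $|\det(H-z)|\le(1+|\mu|N^{3/2})|\det(W-z)|$. We obtain $3/4\le CN^3\rho X_EY_E$, and hence

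$$XY\ge N^{-4}.\tag{4.7}$$

*Bounds on $X$ and $Y$.* Choose an even $n\ge2/\epsilon$. The function $E\mapsto\log X_E$ is $2N^2$-Lipschitz. Applying Lemma 4.6 on a grid of mesh $N^{-2}$ gives $\mathbb EX^n\le N^C$, with $C$ independent of $D$.

For $v\in\mathcal V$ and $\alpha=\alpha(v)$, we have $\sqrt N(H-E)v=\Xi v-y$ with $y=\sqrt N(Ev+\alpha\mathbf e)$. With $h$ as in Lemma 4.4,

$$-\langle h,y\rangle+\tfrac12|h|^2+\tfrac12\langle h,v\rangle^2\le-\frac{NE^2}4-\alpha\sqrt N\Big(\tau+\frac E2\sqrt N\langle\mathbf e,v\rangle\Big)+\tau^2.$$

If $\mu=0$, then $\alpha=0$ and we take $\tau=0$. Otherwise we take $\tau=E\alpha/(2\mu)$. In both cases the middle term vanishes, and $\tau$ is bounded in terms of $K$ and $\mu$. Let $C_0$ be the corresponding constant of Lemma 4.4, and set $\delta=1/(16nC_0)$. Lemma 4.4, Hölder's inequality and Lemma 4.5 give

$$\mathbb EY\le CN\int_{\mathcal V}e^{C_0R_{2\delta}}d\sigma\le C'N\sigma(B^+)^{1-1/n}.$$

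Write $s=\sigma(B^+)$. The probability of (4.7) is at most

$$\Pr(X\ge s^{-1/n})+\Pr(Y\ge N^{-4}s^{1/n})\le N^Cs+C'N^5s^{1-2/n}.$$

Adding the exceptional probability of Lemma 4.3 completes the proof. ∎

## 5 Proofs of Theorem 2.1 and Corollaries 2.2–2.4

*Proof of Theorem 2.1.* Choose $K$ with $\Pr(\|W\|>K)\le e^{-N}$. Take $\delta$ from Lemma 4.7, and then $\beta$ from Lemma 4.1. Outside an event of exponentially small probability, $\|W\|\le K$ and every vector in $\mathcal E(H)$ is $(\delta,\beta)$-spread. Lemma 4.7 with $M=1$ gives (2.1). ∎

*Proof of Corollary 2.2.* By decreasing $c$, we may assume that $N$ is large and $N^{-1/2}\le r<1$. Let $B=\{u:d_{\rm KS}(\widehat F_u,\Phi)>r\}$ and $D=2$. Moving $u$ by $N^{-2}$ moves each component of $\sqrt Nu$ by at most $N^{-3/2}$. Since $\Phi$ is $1$-Lipschitz, $d_{\rm KS}(\widehat F_u,\Phi)>3r/4$ on $B^+$. Samani's inequality with $a=r/4$ and $t=r$ gives $\sigma(B^+)\le4e^{-Nr^2/8}$.

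By Theorem 2.1 with $\epsilon=1/2$, the probability $p$ in question satisfies $p\le N^Ce^{-cNr^2}$ for some $C\ge1$. Since $p\le p^{1/C}$, the stated bound follows. ∎

*Proof of Corollary 2.3.* We may assume that $N$ is large and $N^{-1/2}\le r\le2$. Take $B=\{|f-\int f\,d\sigma|>r\}$ and $D=2$. Lévy's inequality gives

$$\sigma(B^+)\le2e^{-(N-2)(r-N^{-2})^2/2}\le Ce^{-Nr^2/2}.$$

Theorem 2.1 gives the first bound. The second follows by taking a root, as in the previous proof. ∎

*Proof of Corollary 2.4.* Fix $M$ and $\epsilon$. Choose $K$ with $\Pr(\|W\|>K)\le e^{-MN}$, and take $\delta$ from Lemma 4.7. Let $\omega(\beta)^2$ be the largest second moment of a submeasure of $\nu$ of mass $\beta$, so that $\omega(\beta)\to0$ as $\beta\to0$.

If $\mathcal W_2(L_u,\nu)\le r$, then $|u_S|\le r+\omega(|S|/N)$ for every $S$. Choose $\beta$ with $\omega(\beta)\le\delta/2$, and let $r\le\delta\sqrt\beta/2$. For large $N$, every vector in $B=\{u:\mathcal W_2(L_u,\nu)\le r\}$ is then $(\delta,\beta)$-spread.

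The theorem of Ben Arous, Dembo and Guionnet and lower semicontinuity of its rate function give

$$\lim_{r\downarrow0}\limsup_{N\to\infty}\frac1N\log\sigma(B^+)\le-\mathrm{KL}(\nu).$$

By Lemma 4.7, the limit in the corollary is at most $-\min(M,(1-\epsilon)\mathrm{KL}(\nu))$. Let $M\to\infty$ and $\epsilon\to0$. ∎

## Appendix A Moments of the Determinant

We prove Lemma 4.6. Let $z_1,\dots,z_n$ consist of $n/2$ copies each of $E+i/N$ and $E-i/N$, and put $\mathsf Z=\operatorname{diag}(z_r)$. We must bound $F=\mathbb E\prod_r\det(z_r-W)$. In this appendix $\|\cdot\|$ is the Hilbert–Schmidt norm.

### A.1 An integral representation

Introduce anticommuting variables $\bar\psi_{ri},\psi_{ri}$ for $r\le n$ and $i\le N$, and call $i$ the *site*. Normalize the Berezin integral so that $\int\exp(\sum_r\bar\psi_r^TA_r\psi_r)=\prod_r\det A_r$. Put

$$\Psi_{ij}=\sum_r(\bar\psi_{ri}\psi_{rj}+\bar\psi_{rj}\psi_{ri}).$$

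These elements commute, and $\Psi_{ij}^{2n+1}=0$. Averaging over each entry separately gives

$$F=\int\exp\Big(\sum_rz_r\,\bar\psi_r\cdot\psi_r+\frac1{4N}\sum_{i,j}\Psi_{ij}^2\Big)\,\Pi,$$

$$\Pi=\prod_{i<j}\Big(1+\sum_{k=3}^{2n}a_kN^{-k/2}\Psi_{ij}^k\Big)\prod_i\Big(1+\sum_{k=2}^{2n}a_k'N^{-k/2}\Psi_{ii}^k\Big).$$

The coefficients $a_k,a_k'$ depend only on the moments of the entries. Reordering the variables gives

$$\frac1{4N}\sum_{i,j}\Psi_{ij}^2=-\frac1{2N}\sum_{r,s}\big[(\bar\psi_r\cdot\psi_s)(\bar\psi_s\cdot\psi_r)+(\bar\psi_r\cdot\bar\psi_s)(\psi_r\cdot\psi_s)\big].$$

Let $\mathsf A$ be Hermitian and $\mathsf B$ complex antisymmetric, both $n\times n$, with joint density proportional to $e^{-N(\|\mathsf A\|^2+\|\mathsf B\|^2)/2}$. The exponential of the last display equals

$$\mathbb E\exp\Big(i\sum_{r,s}\mathsf A_{rs}\,\bar\psi_r\cdot\psi_s+i\sum_{r<s}\big(\mathsf B_{rs}\,\bar\psi_r\cdot\bar\psi_s+\overline{\mathsf B}_{rs}\,\psi_r\cdot\psi_s\big)\Big).$$

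The integrand is a polynomial in $\mathsf A$, so we may shift $\mathsf A$ to $\mathsf A+iE/2$. This multiplies the density by a factor of modulus $e^{nNE^2/8}$. Let $\chi_j=(\bar\psi_{\cdot j},\psi_{\cdot j})$ collect the variables at site $j$. Then

$$|F|\le e^{nNE^2/8}\,\mathbb E\Big|\int\Pi\prod_je^{\frac12\chi_j^T\mathsf M\chi_j}\Big|,\tag{A.1}$$

where

$$\mathsf M=\begin{pmatrix}i\mathsf B&\mathsf Y\\-\mathsf Y^T&i\overline{\mathsf B}\end{pmatrix},\qquad\mathsf Y=\mathsf Z-\frac E2+i\mathsf A.$$

### A.2 The non-Gaussian terms

The coefficients of $e^{\chi^T\mathsf M\chi/2}$ are, up to sign, the principal sub-Pfaffians of $\mathsf M$. Apply $s\le e^{(s^2-1)/2}$ to the singular values. The full Pfaffian then has modulus at most

$$\Omega=\min\big(e^{\|\mathsf M\|^2/4-n/2},\ (1+\|\mathsf M\|)^n\big),$$

and every other coefficient has modulus at most $e^{n/2}\Omega$.

Expand $\Pi$ into terms $\prod\Psi_{ij}^{k_{ij}}$. A term integrates to zero unless it has even degree at every site, that is, unless every $\sum_{j\ne i}k_{ij}$ is even. In that case it contributes at most $\Omega^N\prod_{k_{ij}\ne0}(CN^{-k_{ij}/2})$. We enforce the parity condition by averaging over independent uniform signs $d_i$. The Berezin integral in (A.1) is then at most $\Omega^N$ times

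$$\Big(1+\frac CN\Big)^N\mathbb E_d\prod_{i<j}\Big(1+C\sum_{k=3}^{2n}N^{-k/2}(d_id_j)^k\Big)\le C\,\mathbb E_d\exp\Big(CN^{-3/2}\Big(\sum_id_i\Big)^2\Big)\le C'.$$

### A.3 The Gaussian integral

It remains to bound $\mathbb E\Omega^N$. The normalizing constant of the density of $(\mathsf A,\mathsf B)$ is polynomial in $N$, and

$$\tfrac14\|\mathsf M\|^2=\frac{nE^2}8+\tfrac12\|\mathsf A+\operatorname{Im}\mathsf Z\|^2+\tfrac12\|\mathsf B\|^2,\qquad\|\operatorname{Im}\mathsf Z\|=\frac{\sqrt n}N.$$

On the region $\|\mathsf A\|+\|\mathsf B\|\le C_1$, the product of $\Omega^N$ and the density is therefore at most $N^Ce^{nN(E^2/8-1/2)}$. If $C_1$ is large, then outside this region $\Omega\le e^{(\|\mathsf A\|^2+\|\mathsf B\|^2)/4-n}$, so the outer region contributes at most $Ce^{-nN}$. Hence $\mathbb E\Omega^N\le N^Ce^{nN(E^2/8-1/2)}$. Inserting this in (A.1) proves Lemma 4.6. ∎
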